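# The Price of Divergence: Sharp Alignment Laws for Exact Solutions of Nonresonant Softplus Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much spare capacity does a network need before it can solve a task with units of its own? We answer this question for tasks given by a Softplus network with $m$ units whose weights satisfy no rational relation of three specified kinds. Almost every multilayer perceptron or unnormalized residual network is *nonresonant* in this sense. A solution must reproduce the task function exactly on an open set. It may have any size and depth, and may use softmax attention, LayerNorm and gating alongside its Softplus units. We prove that every solution contains all $m$ activations as linear readouts, in their original order. Individual units can be hidden, but each costs one additional Softplus unit and one additional layer along every path through it. Networks with skip connections attain these costs. Consequently, if a task needs a fraction $\eta$ of the available Softplus units, any two solutions align weakly on a fraction $\eta$ and strongly, up to sign, on a fraction $3\eta-2$. For $\eta\ge1/2$, two independent runs of any exact learning procedure align strongly on a fraction $(2\eta-1)^2/\eta$ in expectation. None of these bounds can be improved.

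## 1 Introduction

Networks trained separately on one task often share features, and sometimes individual units (Li et al., 2015; Khosla et al., 2024). The contravariance principle attributes this to difficulty: a demanding task leaves its solutions little room to differ (Cao & Yamins, 2024). Anonymous (2026) turn the principle into theorems. Their *zippering* results carry terminal agreement backward through two minimal, regular networks. Their *weak–strong equivalence* results match the task-required units of two networks that are already affinely aligned at adjacent layers.

Some restriction of this kind is needed for Softplus, $\sigma(t)=\log(1+e^t)$. Their atlas of null networks contains a nested identity with which a network can spend a spare unit to disguise one of its axes. This raises a quantitative question: *what is the exchange rate between spare capacity and lost alignment?* If a task needs $m$ units and a network has $n$, how many of the $m$ can it hide? One auxiliary unit might conceivably be reused to hide them all. A large network might even avoid representing them linearly.

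We show that neither happens on nonresonant tasks. We assume no minimality, regularity or intermediate alignment of the solutions, and prove three results.

1. **Weak zippering is unavoidable.** Every exact solution contains each task activation as a linear readout. Each one appears strictly later than those it depends on.
2. **Strong alignment has an exact price.** An exact solution with $n$ Softplus units retains at least $2m-n$ task units. We determine which sets of units can be hidden within every budget of size and depth.
3. **Convergence has sharp thresholds.** Independent exact solutions must share units in expectation once the task uses more than half of their capacity. Every pair must share units once it uses more than two thirds.

The price comes from two counts. A solution must spend $m$ Softplus units acquiring new task activations. It must also spend $m$ units on preactivations that are new in an algebraic sense. A unit that does both jobs turns out to be a task unit, and two sets of size $m$ among $n$ units overlap in at least $2m-n$.

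## 2 Related work

**Zippering and contravariance.** The closest work is Anonymous (2026); see also Yamins & Nayebi (2026). Their generic zippering result assumes Jacobian regularity and a general-position condition on collisions. Their unequal-depth theorem takes the depth windows as given and assumes that no unit is split. We allow splitting and compute its cost. The constant case of our splitting identity is a form of their nested identity (their Eq. 37). Our Lemma 5 ends in a one-layer independence argument like the one in their Softplus weak–strong theorem.

**Identifiability and overparameterization.** Fefferman (1994) and Vlačić & Bölcskei (2021) recover tanh networks from their functions. The latter result covers all regular architectures, so tanh has no comparable trade-off. Grillo & Montúfar (2026) obtain open sets of identifiable ReLU parameters and a generic depth hierarchy. Kohn et al. (2026) study polynomial activations. Zhang & Bölcskei (2026) describe all ReLU equivalences by rewriting rules. For one hidden layer, Şimşek et al. (2021) and Martinelli et al. (2024) show that wider zero-loss students contain the teacher's units, up to activation symmetries. We know of no earlier sharp count of the units that survive in solutions which are both larger and deeper.

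**Elementary functions.** Our transcendence input is the theorem of Ax (1971). Following a computation one exponential or logarithm at a time is the method of Risch (1979). Intersecting the spaces on which Ax's inequality is tight is standard in the model theory of exponentiation (Zilber, 2005). Grigoriev, Singer & Yao (1995) proved operation counts for programs that use exponentials and logarithms to compute algebraic functions.

## 3 Weak zippering and the price of hiding a unit

A *Softplus network* $A$ has inputs $x\in\mathbb R^d$ and units $j\in[m]$, with preactivations and activations

$$g_j=b_j+\sum_{a=1}^d w^{\rm in}_{ja}x_a+\sum_{k<j}w_{jk}t_k,\qquad t_j=\sigma(g_j).$$

Its outputs $f_A$ are affine functions of $x$ and $t$. Skip connections are allowed. We call $k$ a *parent* of $j$, written $k\to j$, when $w_{jk}\ne0$. Parents of outputs are defined in the same way.

**Definition 1 (Nonresonance).** The network $A$ is *nonresonant* if every unit has a directed path to an output and:

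- **(N1)** the incoming weight vectors $(w^{\rm in}_{j\cdot},w_{j\cdot})$, $j\in[m]$, are linearly independent over $\mathbb Q$;
- **(N2)** for each unit and each output, the weights from its parents are linearly independent over $\mathbb Q$;
- **(N3)** no rational linear combination of the unit-to-unit weights $w_{jk}$ equals $1$.

Biases are unrestricted. Conditions (N1)–(N3) hold whenever every unit has a nonzero incoming weight, the distinct nonzero weights and $1$ are rationally independent, and no nonzero value repeats within a row or column of the weight matrix. This covers almost every multilayer perceptron and unnormalized residual network. It also covers almost every zero-padded convolutional network with no pooling and a dense readout. None of the three conditions can be dropped (Supp. Sec. C.2).

We allow much more general solutions.

**Definition 2 (Circuits and solutions).** Fix a nonempty connected open set $\Omega\subseteq\mathbb R^d$. A *circuit* $B$ is a finite straight-line program on $\Omega$. Its gates are inputs, real constants, addition, subtraction, multiplication, division by nonvanishing values, roots of positive values, $\exp$, and $\sigma$.

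Its *size* is the number of Softplus gates. The *level* of a gate is the largest number of Softplus gates on a path ending at it, counting the gate itself. The *depth* is the largest level.

Let $\mathcal L_\ell(B)$ be the real span of $1$, the inputs and all values of level at most $\ell$. Let $\mathcal L(B)=\bigcup_\ell\mathcal L_\ell(B)$. The circuit *solves* $A$ if every output of $A$ lies in $\mathcal L(B)$.

Thus terminal agreement up to an injective affine map suffices. Softmax attention, LayerNorm, sigmoid, tanh and SiLU are available free of charge. When $B$ is a Softplus network, $\mathcal L(B)$ consists of the affine readouts of its inputs and activations.

We say that $B$ *retains* unit $j$ if some Softplus gate of $B$ has input $\pm g_j$ on $\Omega$. Otherwise $B$ *hides* $j$. We allow the sign because $\sigma(g)=\sigma(-g)+g$ and skip connections can carry $g$.

### 3.1 Every solution contains the task hierarchy linearly

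**Theorem 1 (Weak zippering).** *Let $A$ be nonresonant and let the circuit $B$ solve it. Then every $g_j$ and every $t_j$ lies in $\mathcal L(B)$. The levels $\lambda(j)=\min\{\ell:t_j\in\mathcal L_\ell(B)\}$ satisfy*

$$\lambda(j)\ \ge\ \max_{k\to j}\lambda(k)+1+\mathbf 1[B\text{ hides }j],\tag{1}$$

*where an empty maximum is $0$.*

Order across unequal depths is therefore a consequence of solving the task. A solution may stretch the hierarchy, but it cannot reverse a dependency or compress two dependent steps into one level. The proof is in Supp. Secs. B.1 and B.3.

### 3.2 A hidden unit costs one unit and one layer

For $S\subseteq[m]$, let

$$\Delta(S)=\max_P\big(|P|+|P\cap S|\big),$$

where $P$ ranges over directed paths of units of $A$. If $A$ has $L$ fully connected layers, then $\Delta(S)$ is $L$ plus the number of layers that meet $S$.

**Theorem 2 (Exact price).** *Let $A$ be nonresonant with $m$ units, and let $S\subseteq[m]$. A solution of size at most $n$ and depth at most $D$ that hides every unit of $S$ exists if and only if*

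$$n\ge m+|S|\qquad\text{and}\qquad D\ge\Delta(S).$$

*When these inequalities hold, the solution can be chosen to be a Softplus network that hides exactly $S$ and whose activations, inputs and constant $1$ are linearly independent.*

Taking $S=\varnothing$ shows that $m$ is the number of units the task requires. In general, there is no economy of scale in hiding units, and attention, normalization and gating do not lower the cost (Supp. Sec. B.2). The optimal construction splits each hidden unit into two units in series (Supp. Sec. C.1).

### 3.3 Sharp alignment laws for two solutions

Fix a budget $n\ge m$ and put $\eta=m/n$. For solutions $B,C$ of size at most $n$, define

$$\mathrm{WeakAlign}(B,C)=\frac{\dim\big(\mathcal L(B)\cap\mathcal L(C)\big)-d-1}{n}.$$

Its numerator counts shared linear features beyond the affine functions of the input. Let $\mathrm{AxisAlign}(B,C)$ be $1/n$ times the largest number of one-to-one matches between Softplus gates of $B$ and $C$ whose inputs agree up to sign. Both scores refer to whole networks. Write $y_+=\max\{y,0\}$.

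**Theorem 3 (Alignment laws).** *Let $A$ be nonresonant. Any two solutions of size at most $n$ satisfy*

$$\mathrm{WeakAlign}(B,C)\ge\eta,\qquad \mathrm{AxisAlign}(B,C)\ge(3\eta-2)_+.\tag{2}$$

*If $B$ and $C$ are independent draws from one distribution on such solutions, then*

$$\mathbb E\,\mathrm{AxisAlign}(B,C)\ge\frac{(2\eta-1)_+^2}{\eta}.\tag{3}$$

*For every nonresonant $A$ and every $n\ge m$, Softplus networks attain each bound.*

Anonymous (2026) bound strong alignment below by the task-required fraction, given affine alignment at adjacent layers. When we know only that both networks solve the task, that fraction is the right bound for *weak* alignment. Strong alignment follows the lower curves in (2) and (3).

Empirical studies match units by correlation, which ignores shifts and rescalings. Call $h,h'$ *affinely related* if $h=\alpha h'+\beta$ with $\alpha\neq0$. Our lower bounds apply to this looser matching too. One more unit per network makes the constructions work against it.

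**Proposition 1 (Hiding from correlation).** *Let $A$ be nonresonant, $d\ge2$, and $S,S'\subseteq[m]$. There are Softplus networks $B,C$ solving $A$, of sizes $m+|S|+1$ and $m+|S'|+1$, with the following property. Apart from its copies of the units outside $S$, no preactivation of $B$ is affinely related to a preactivation of $A$ or $C$. The symmetric statement holds for $C$.*

## 4 From exact theorems to finite error and finite precision

The count $2m-n$ survives small task error when parameters are bounded.

**Corollary 1 (Soft price).** *Let $A$ be nonresonant, $m\le n<2m$ and $M>0$. Let $\mu$ be a probability measure whose support is compact with nonempty interior. There are $c,\kappa>0$ such that the following holds for every $n$-unit Softplus network $B$ with parameters in $[-M,M]$ and the same output dimension as $A$. Some $2m-n$ units of $B$ match distinct units of $A$, up to sign, with preactivation errors in $L^2(\mu)$ at most*

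$$c\,\|f_B-f_A\|_{L^2(\mu)}^{\kappa}.$$

The count also depends on only finitely many of the rational relations, so it holds for many networks with rational weights.

**Corollary 2 (Finitely many resonances matter).** *Fix $m$ and the input and output dimensions. There is an integer $H$ with the following property. Suppose every unit of $A$ has a path to an output, and no integer relation with coefficients in $[-H,H]$ violates (N1), (N2) or (N3). Then every $n$-unit Softplus network computing $f_A$ retains at least $2m-n$ units of $A$, whatever the biases of $A$.*

Both proofs are in Supp. Sec. C.3.

## 5 Discussion and limitations

**Weak and strong alignment respond differently to spare capacity.** On a nonresonant task, extra capacity never removes the shared linear features or changes their dependency order. It can remove shared units at a rate of one for one. Two exact solutions with twice the required size can have no unit in common, while both contain every task activation as a linear readout. A failure of unit matching is thus compatible with a fully shared hierarchy.

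**Scope.** The task must be a nonresonant Softplus network, so we make no claim about recurring attention heads. Solutions may not use a bare logarithm, with which they could compute $\sigma$ for free. Our optimal constructions use skip connections. The lower bounds also hold for strictly layered solutions, but we do not show that they are tight there. The constants in Section 4 are not explicit, and we do not claim that Corollary 2 covers standard floating-point formats. We do not study which solutions gradient descent selects.

## AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked or independently refereed.

## A Formal foundations

This section attaches rational vector spaces of functions to the task and to a solution. Section B follows their intersection through the solution and proves the lower bounds. Section C gives the constructions, counterexamples and extensions.

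### A.1 Common setup and Ax's inequality

Let $\mathcal M$ be the fraction field of the real-analytic functions on $\Omega$. The common kernel of the partial derivatives on $\mathcal M$ is $\mathbb R$. We use the following case of Ax (1971, Theorem 3).

**Ax's theorem.** *If real-analytic functions $y_1,\dots,y_k$ on $\Omega$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ \ge\ k+\operatorname{rank}_{\mathcal M}(\partial_a y_i).$$

A *space* is a $\mathbb Q$-vector space $V$ of real-analytic functions that contains $\mathbb R$ and has $\dim V:=\dim_{\mathbb Q}(V/\mathbb R)<\infty$. Let $K(V)$ be the field of elements of $\mathcal M$ that are algebraic over $\mathbb R(x,V,e^V)$. Write $\operatorname{td}F$ for transcendence degree over $\mathbb R(x)$. Call $V$ *tight* if $\operatorname{td}K(V)=\dim V$.

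**Lemma 1 (Tight spaces).**

*(a) Every space satisfies $\operatorname{td}K(V)\ge\dim V$.*

*(b) If $V$ is tight, $y$ is real-analytic, and $y,e^y\in K(V)$, then $y\in V$.*

*(c) If $V$ and $V'$ are tight, then $K(V)\cap K(V')=K(V\cap V')$.*

*Proof.* (a) Since $V/\mathbb R$ is countable, we can choose reals $c_a$ such that $c_1x_1,\dots,c_dx_d$ are rationally independent modulo $V$. Apply Ax's theorem to these functions and a basis of $V/\mathbb R$. The rank is $d$, so the transcendence degree over $\mathbb R$ is at least $\dim V+2d$. Discarding the $e^{c_ax_a}$ and passing to the base field $\mathbb R(x)$ loses at most $2d$.

(b) Otherwise $V+\mathbb Qy$ would contradict (a).

(c) Put $F=K(V)\cap K(V')$. By (a) and tightness,

$$\dim(V+V')\le\operatorname{td}K(V+V')\le\dim V+\dim V'-\operatorname{td}F.$$

Hence $\operatorname{td}F\le\dim(V\cap V')\le\operatorname{td}K(V\cap V')$. The field $K(V\cap V')$ lies in $F$ and is algebraically closed in $\mathcal M$, so it equals $F$. ∎

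### A.2 The task has independent coordinates

Put

$$u_j=e^{g_j},\qquad G=\sum_j\mathbb Qg_j,\qquad T=\sum_j\mathbb Qt_j,\qquad V^A=\mathbb R+G+T.$$

Note that $e^{t_j}=1+u_j$.

**Lemma 2 (Independent coordinates).** *Under (N1) and (N3), the functions $x_1,\dots,x_d,t_1,\dots,t_m,u_1,\dots,u_m$ are algebraically independent over $\mathbb R$. The space $V^A$ is tight and has dimension $2m$.*

*Proof.* Assume the statement for the first $j-1$ units, and let $V$ be their space. Suppose

$$g_j=c+\sum_{k<j}\alpha_kg_k+\sum_{k<j}\gamma_kt_k,\qquad c\in\mathbb R,\quad\alpha_k,\gamma_k\in\mathbb Q.$$

Comparing coefficients of $t_k$ expresses $\gamma_k$ as a rational combination of unit-to-unit weights. Thus $\gamma_k=0$ by (N3). Comparing all coefficients now contradicts (N1).

So $V+\mathbb Qg_j$ has dimension $2j-1$. Its field is algebraic over $\mathbb R(x,t_{<j},u_{\le j})$, and Lemma 1(a) makes these generators algebraically independent.

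If $t_j\in V+\mathbb Qg_j$, then $(1+u_j)^N=c\,u_j^{N'}$ for integers $N>0$, $N'$ and some $c\in\mathbb R(u_{<j})$. This is impossible. Adjoining $t_j$ therefore gives dimension $2j$, and Lemma 1(a) completes the induction. ∎

We identify $G$ and $T$ with $\mathbb Q^m$ through their bases. For a rational subspace $T'\subseteq T$, let $\Lambda(T')$ be the *real* span of $1$, the inputs and $T'$. An element of $\Lambda(T)$ belongs to $\Lambda(T')$ exactly when its vector of $t$-coefficients is orthogonal to every rational $\nu\perp T'$. In particular, $T\cap\Lambda(T')=T'$.

**Lemma 3 (A readout requires every parent).** *Let $A$ be nonresonant. If a preactivation or output of $A$ lies in $\Lambda(T')$, then $t_k\in T'$ for each of its parents $k$.*

*Proof.* Let $w_k$ be its weights. Every rational $\nu\perp T'$ satisfies $\sum_k\nu_kw_k=0$. By (N2), $\nu_k=0$ for every parent $k$. ∎

### A.3 A circuit is a chain of tight spaces

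Let $B$ have size $n$ and depth $D$. Starting from the space $\mathbb R$, we adjoin one function at a time in rounds $\ell=1,\dots,D+1$. Round $\ell$ has two phases.

1. *Exponential steps.* Adjoin the inputs of the $\exp$ gates of level $\ell-1$, in program order. Then adjoin the inputs of the Softplus gates of level $\ell$.
2. *Logarithmic steps.* Adjoin the outputs of the Softplus gates of level $\ell$.

Consider a step from $V$ to $V+\mathbb Qy$. In an exponential step, $y\in K(V)$, because $y$ is obtained by algebraic operations from values already in that field. In a logarithmic step, $y=\sigma(h)$ with $h\in V$, so $e^y=1+e^h\in K(V)$.

A step that changes the space raises its dimension by one and its transcendence degree by at most one. By Lemma 1(a), every space in the chain is tight.

Let $V_\ell$ be the space at the end of round $\ell$, with $V_0=\mathbb R$. Let $V_\ell^+$ be the space after the exponential steps of round $\ell+1$. The final space is $V_D^+$. By construction,

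$$V_\ell\subseteq\mathcal L_\ell(B)\subseteq K(V_\ell^+).\tag{4}$$

## B From tight spaces to alignment

Throughout this section, $A$ is nonresonant and $B$ solves it.

### B.1 How a solution acquires the task coordinates

**Lemma 4 (Structure of the intersection).** *For each space $V$ in the chain, there are rational subspaces $G_V\subseteq G$ and $T_V\subseteq T$ such that*

$$V\cap V^A=\mathbb R\oplus G_V\oplus T_V,$$

*and the following hold.*

1. *$G_V\subseteq\Lambda(T_V)$.*
2. *If $t_j$ has a nonzero coefficient in some element of $T_V$, then $g_j\in G_V$.*
3. *$K(V)\cap\Lambda(T)\subseteq\Lambda(T_V)$.*

*Exponential steps leave $T_V$ unchanged. Logarithmic steps leave $G_V$ unchanged and raise $\dim_{\mathbb Q}T_V$ by at most one.*

*Proof.* We first show that the decomposition and items 1–2 imply item 3. Together with Lemma 1(c), they show that

$$K(V)\cap K(V^A)\ \text{ is algebraic over }\ \mathbb R\big(x,T_V,e^{G_V}\big).\tag{5}$$

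An element of $\Lambda(T)\setminus\Lambda(T_V)$ is transcendental over $\mathbb R(x,T_V,u)$, by Lemma 2 and a linear change of the variables $t$. Since $\Lambda(T)\subseteq K(V^A)$, item 3 follows.

We now induct along the chain. The claims hold for $V=\mathbb R$. Consider a step adjoining $y$ that enlarges the intersection with $V^A$. The intersection gains one generator, which we may take in $y+V$:

$$a=c+\sum_j\alpha_jg_j+\sum_j\gamma_jt_j,\qquad c\in\mathbb R,\quad\alpha,\gamma\in\mathbb Q^m.$$

*Exponential step.* Here $a\in K(V)\cap\Lambda(T)$, so $a\in\Lambda(T_V)$. For every rational $\nu\perp T_V$,

$$\sum_{j,k}\alpha_jw_{jk}\nu_k+\gamma\cdot\nu=0.$$

The number $\gamma\cdot\nu$ is rational, so (N3) forces it to vanish. Thus $\sum\gamma_jt_j\in T_V$. We may replace $a$ by $\sum\alpha_jg_j$, which lies in $G\cap\Lambda(T_V)$. Adding it to $G_V$ preserves items 1–2.

*Logarithmic step.* Here

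$$e^a=e^c\prod_j u_j^{\alpha_j}(1+u_j)^{\gamma_j}\in K(V)\cap K(V^A).$$

For a rational $\nu\perp G_V$, consider the derivation $\sum_j\nu_ju_j\,\partial/\partial u_j$ of $\mathbb R(x,t,u)$. It extends uniquely to the algebraic extension $K(V^A)$. It kills the field on the right of (5), and hence kills $e^a$. Therefore

$$\nu\cdot\alpha+\sum_j\nu_j\gamma_j\frac{u_j}{1+u_j}=0.$$

By Lemma 2, $\nu\cdot\alpha=0$ and $\nu_j\gamma_j=0$ for all $j$. Since $\nu$ was arbitrary, $\sum\alpha_jg_j\in G_V$, and $g_j\in G_V$ whenever $\gamma_j\ne0$. We may replace $a$ by $\sum\gamma_jt_j$. Adding it to $T_V$ preserves items 1–2. ∎

*Proof of the first assertion of Theorem 1.* Let $V$ be the final space. Each output of $A$ lies in $K(V)\cap\Lambda(T)$, and hence in $\Lambda(T_V)$. By Lemma 3, $T_V$ contains the activations of its parents.

Whenever $t_j\in T_V$, items 1–2 give $g_j\in\Lambda(T_V)$. Lemma 3 then puts the activations of all parents of $j$ in $T_V$. Every unit has a path to an output, so $T_V=T$. Item 2 gives $G_V=G$. Thus

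$$V^A\subseteq V_D^+\subseteq\mathcal L(B).\tag{6}$$

∎

### B.2 Counting the retained units

Number the Softplus gates of $B$ in the order of their logarithmic steps. Write $h_i$ for their inputs and $s_i=\sigma(h_i)$ for their outputs.

Let $y_1,\dots,y_r$ be the functions adjoined in those exponential steps that enlarge the space, and put $z_b=e^{y_b}$. By Lemma 1(b), each $z_b$ is transcendental over the field preceding its step. Hence $z_1,\dots,z_r$ are algebraically independent over $\mathbb R$.

For $0\le k\le n$, define

$$U_k=\mathbb R+\sum_{b\le r}\mathbb Qy_b+\sum_{i\le k}\mathbb Qs_i.$$

This space contains every space of the chain that precedes the $(k+1)$st logarithmic step. The space $U_n$ is the final space. Let $F_k$ be the algebraic closure of $\mathbb R(e^{h_1},\dots,e^{h_k})$ in $\mathcal M$.

**Lemma 5 (A new preactivation must be matched).** *Let $h,v_1,\dots,v_p\in U_k$, and suppose $e^h\notin F_k$. If*

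$$\sigma(h)\in U_k+\mathbb Q\sigma(v_1)+\dots+\mathbb Q\sigma(v_p),$$

*then $h=\pm v_l$ for some $l$. In particular, $p\ge1$.*

*Proof.* **Step 1: express exponentials as monomials.** Call a function $c\in F_k$ a *coefficient* if it is positive and analytic on $\Omega$. Rational powers of coefficients are coefficients, and so is $1+e^{h_i}$ for $i\le k$. Thus each $v\in U_k$ has $e^v=cz^\alpha$ for a coefficient $c$ and some $\alpha\in\mathbb Q^r$.

Apply this observation to $h_i\in U_{i-1}$ for $i=1,\dots,k$. Inductively, $F_k$ is the algebraic closure in $\mathcal M$ of $\mathbb R(z^\alpha:\alpha\in E)$, for a rational subspace $E\subseteq\mathbb Q^r$. A basis of a complement of $E$ gives monomials $Z_1,\dots,Z_{r'}$ that are algebraically independent over $F_k$. Every $v\in U_k$ now has

$$e^v=cZ^\alpha,\qquad c\text{ a coefficient},\quad\alpha\in\mathbb Q^{r'},$$

and $\alpha=0$ exactly when $e^v\in F_k$.

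**Step 2: form a product identity.** Suppose $h\ne\pm v_l$ for all $l$. Merge equal or opposite $v_l$, using $\sigma(-v)=\sigma(v)-v$. Exponentiate the assumed relation, and absorb the factors with $e^{v_l}\in F_k$ into the coefficient. We obtain

$$\prod_l\big(1+c_lZ^{\alpha_l}\big)^{q_l}=cZ^\beta.\tag{7}$$

Here $q_l\in\mathbb Q$, every $\alpha_l\ne0$, and no two of the functions $c_lZ^{\alpha_l}$ are equal or reciprocal. The factor coming from $h$ has $q_l=1$.

Replace the $Z$'s by roots, raise (7) to an integer power, and clear denominators. It becomes an equality of Laurent polynomials over $F_k$. Algebraic independence makes it hold coefficient by coefficient. We may therefore evaluate $c$ and the $c_l$ at a point $x_0\in\Omega$ and treat $Z$ as a free positive vector.

By analyticity, we can choose $x_0$ so that the pairs $(\alpha_l,\log c_l(x_0))$ are distinct up to sign.

**Step 3: isolate a pole.** Put $Z=\exp(\tau\xi)$ coordinatewise, for a generic real vector $\xi$. Taking logarithms shows that

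$$\sum_lq_l\,\sigma(a_l\tau+b_l)$$

is affine in $\tau\in\mathbb R$. The $a_l$ are nonzero and the pairs $(a_l,b_l)$ are distinct up to sign. By reflection, we may assume every $a_l>0$. The derivative

$$\sum_l\frac{q_la_l}{1+e^{-a_l\tau-b_l}}$$

is then a constant meromorphic function of $\tau$.

Among the terms with $q_l\ne0$, choose one with the largest $a_l$. It has a pole at $(\pi\mathrm i-b_l)/a_l$. Terms of smaller slope have all their poles farther from the real axis. Other terms of the same slope have poles with a different real part. This pole cannot cancel, which is a contradiction. ∎

*Proof of the size bound in Theorem 2.* Call Softplus gate $i$ *productive* if its logarithmic step enlarges $T_V$. Call it *fresh* if $e^{h_i}\notin F_{i-1}$.

*There are $m$ productive gates.* By (6), the space $T_V$ grows from $0$ to $T$. By Lemma 4, it grows only in logarithmic steps, one dimension at a time. In particular, $n\ge m$.

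*There are at least $m$ fresh gates.* By (6), both $g_j$ and $\sigma(g_j)$ lie in $U_n$. Lemma 5 with $p=0$ gives $u_j\in F_n$ for every $j$. Hence $\operatorname{trdeg}_{\mathbb R}F_n\ge m$ by Lemma 2. This transcendence degree is the number of fresh gates.

*A productive fresh gate is a task unit.* Let $V\subseteq U_{i-1}$ be the space just before its logarithmic step. The proof of Lemma 4 gives an element

$$\sum_j\gamma_jt_j\in s_i+V,$$

with $g_j\in V$ whenever $\gamma_j\ne0$. Also $h_i\in V$. Apply Lemma 5 with $k=i-1$, $h=h_i$, and these $g_j$ as the $v_l$. It gives $h_i=\pm g_j$ for some $j$.

At least $2m-n$ gates are both productive and fresh. Their exponentiated inputs are algebraically independent, so they correspond to distinct units of $A$. Thus $B$ retains at least $2m-n$ units and hides at most $n-m$. ∎

### B.3 Order and delay

*Proof of (1) and of the depth bound in Theorem 2.* The spaces $V_\ell$ and $V_\ell^+$ have the same $T$-part. By (4) and item 3 of Lemma 4,

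$$t_j\in\mathcal L_\ell(B)\quad\Longleftrightarrow\quad t_j\in V_\ell.$$

Fix $j$ and put $\ell=\max_{k\to j}\lambda(k)$. We claim that $g_j\notin V_\ell$. For $\ell=0$, this holds because $g_j$ is nonconstant.

For $\ell\ge1$, suppose $g_j\in V_\ell$. Logarithmic steps do not change $G_V$, so $g_j\in V_{\ell-1}^+$. Item 1 of Lemma 4 and Lemma 3 put every parent's activation in $V_{\ell-1}^+$, and hence in $V_{\ell-1}$. This contradicts the choice of $\ell$ and proves the claim.

By item 2 of Lemma 4, $t_j\notin V_\ell$. Hence $\lambda(j)\ge\ell+1$.

Suppose equality holds. We show that $B$ retains $j$. Let $k$ be the number of Softplus gates of level at most $\ell$, so that $F_k\subseteq K(V_\ell)$. The activations of all parents of $j$ lie in $V_\ell$, so $g_j\in K(V_\ell)$. Since $g_j\notin V_\ell$, Lemma 1(b) gives $u_j\notin F_k$.

On the other hand, $t_j\in V_{\ell+1}$, so $g_j\in V_\ell^+\subseteq U_k$ by Lemma 4. Moreover,

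$$\sigma(g_j)\in U_k+\sum_{i\text{ of level }\ell+1}\mathbb Q\,\sigma(h_i),$$

and every $h_i$ in this sum lies in $U_k$. Lemma 5 gives $g_j=\pm h_i$ for one of them. This proves (1).

Iterating (1) along a path shows that a solution hiding $S$ has depth at least $\Delta(S)$. ∎

## C Sharpness, failure modes and extensions

### C.1 Splitting a unit attains the bounds

For any $g$ and $\zeta$, put

$$p=g-\sigma(\zeta),\qquad q=g+\zeta-\sigma(\zeta)-\sigma(p).$$

With $u=e^g$ and $z=e^\zeta$, we have

$$e^p=\frac{u}{1+z},\qquad e^q=\frac{zu}{1+z+u},\qquad(1+e^p)(1+e^q)=1+u.$$

Therefore

$$\sigma(g)=\sigma(p)+\sigma(q).\tag{8}$$

For a constant $\zeta$, let $B_{S,\zeta}$ be the network obtained by replacing each $j\in S$ with the two units $p_j,q_j$ of (8). Both inherit the outgoing weights of $j$. This network computes $f_A$ and has size $m+|S|$ and depth $\Delta(S)$.

**Lemma 6 (Independent logarithms).** *Assume (N1) and (N3). Let $P_1,\dots,P_k$ be pairwise nonproportional irreducible polynomials with nonnegative coefficients. Suppose that none is a monomial and that the list includes every $1+u_j$. Then $1$, the inputs and the functions $\log P_i(u)$ are linearly independent over $\mathbb R$.*

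*Proof.* By Lemma 2 and unique factorization, the space $\mathbb R+G+\sum_i\mathbb Q\log P_i(u)$ has dimension $m+k$. Each $g_j$ is affine in $x$ and $t$, so the field of this space is algebraic over

$$\mathbb R\big(x,u,\log P_1(u),\dots,\log P_k(u)\big).$$

Lemma 1(a) makes these generators algebraically independent. ∎

*Completion of Theorem 2.* The exponentiated preactivations of $B_{S,\zeta}$ are

$$u_j\quad(j\notin S),\qquad \frac{u_j}{1+z}\ \text{ and }\ \frac{zu_j}{1+z+u_j}\quad(j\in S).\tag{9}$$

The $u_j$ are algebraically independent. Thus none of the new functions equals any $u_k^{\pm1}$, and the network hides exactly $S$.

The space $\mathcal L(B_{S,\zeta})$ is spanned by $\Lambda(T)$ and the functions $\log(1+z+u_j)$ for $j\in S$. By Lemma 6, it has dimension $1+d+m+|S|$. This is the asserted linear independence. ∎

*Proof of Theorem 3.* By Theorem 1, both solutions contain $\Lambda(T)$, which has dimension $1+d+m$. By Theorem 2, each hides at most $n-m$ units. They therefore retain at least $m-2(n-m)$ common units. These two facts give (2).

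For (3), let $\pi_j$ be the probability that a draw retains $j$. Then $\sum_j\pi_j\ge(2m-n)_+$. Independence and Cauchy–Schwarz give

$$n\,\mathbb E\,\mathrm{AxisAlign}(B,C)\ \ge\ \sum_j\pi_j^2\ \ge\ \frac{(2m-n)_+^2}{m}.$$

For sharpness, take $B=B_{S,\zeta}$ and $C=B_{S',\zeta'}$ with $\zeta\ne\zeta'$ and $|S|=|S'|=\min\{n-m,m\}$. Lemma 6 gives $\mathcal L(B)\cap\mathcal L(C)=\Lambda(T)$. Comparing the two lists (9) shows that exactly $m-|S\cup S'|$ units match.

Choosing $S$ and $S'$ to overlap as little as possible attains (2). Choosing $S$ uniformly and $\zeta$ from an independent Gaussian, separately for each network, attains (3). ∎

*Proof of Proposition 1.* Use (8) with $\zeta=\xi\cdot x$ in $B$ and $\zeta'=\xi'\cdot x$ in $C$. Each network needs one more unit, shared by all its splits, to compute $\sigma(\zeta)$ or $\sigma(\zeta')$.

Choose $\xi,\xi'$ so that adding these two units to $A$ preserves (N1). Since $d\ge2$, we can also make them nonparallel to each other and to every nonzero input weight vector of $A$.

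Lemma 6 applies to the enlarged network. It shows that the logarithms of

$$1+u_j,\quad1+z,\quad1+z',\quad1+z+u_j,\quad1+z'+u_j$$

are linearly independent together with $1$ and the inputs. In this basis,

$$p_j=g_j-\log(1+z),\qquad q_j=g_j+\zeta-\log(1+z+u_j).$$

Each contains a basis function that occurs in no preactivation of $A$ or $C$. The remaining new preactivation $\zeta$ could be affinely related only to a preactivation that is affine in $x$. Our choice of $\xi$ excludes this. The argument for $C$ is symmetric. ∎

### C.2 Each nonresonance condition is needed

In each example, the left side is a two-unit task that violates only the stated condition. The right side retains fewer than $2m-n$ of its units. Each identity follows by exponentiation.

**Without (N1).** We have

$$\sigma(x)+\sqrt2\,\sigma(x+\log2)=(1+\sqrt2)\,\sigma(x)+\sqrt2\,\sigma\big(x-\sigma(x)\big).$$

The right side has two units and retains only one.

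**Without (N2).** We have

$$\sigma(x)+\sigma(y)=\sigma(x+y)+\sigma\big(y+\sigma(x-y)-\sigma(x+y)\big).$$

The right side has three units and retains none.

**Without (N3).** We have

$$\sigma\big(y+\sigma(x-y)\big)=\sigma(x)+\sigma\big(y-\sigma(x)\big).$$

Both sides equal $\log(1+e^x+e^y)$. The right side has two units and retains none.

### C.3 Finite error and finite precision

*Proof of Corollary 1.* We use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4). If $\phi,\psi$ are real-analytic near a compact cube, and $\psi$ vanishes at every zero of $\phi$ in the cube, then $|\psi|^N\le c'|\phi|$ there for some $N,c'>0$.

Let $\theta$ be the parameter vector of $B$, and put $\phi(\theta)=\|f_B-f_A\|^2_{L^2(\mu)}$. For each signed one-to-one matching $\pi$ of $2m-n$ units, let $e_\pi(\theta)$ be its total squared preactivation error. These functions are analytic because $\mu$ has compact support.

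If $\phi(\theta)=0$, the networks agree on an open ball, and hence everywhere. Theorem 2 then gives $e_\pi(\theta)=0$ for some $\pi$. Apply the inequality with $\psi=\prod_\pi e_\pi$. If there are $J$ matchings, we obtain

$$\Big(\min_\pi e_\pi\Big)^{JN}\le c'\phi,$$

which is the claimed bound. ∎

*Proof of Corollary 2.* We use the uniformity argument of Kirby & Zilber (2006). Only $n<2m$ matters. Fix such an $n$ and a pattern of nonzero weights for $A$ in which every unit reaches an output. There are finitely many such choices.

Let $X$ be the set of weight vectors with this pattern for which some biases and some $n$-unit network violate the conclusion. This set is first-order definable in the real field with exponentiation. It is therefore a finite union of connected real-analytic cells (van den Dries & Miller, 1994).

By Theorem 2, $X$ lies in a countable union of affine subspaces, one for each integer relation that violates (N1), (N2) or (N3). By Baire's theorem, each cell has a nonempty relatively open subset inside one of these subspaces. Analytic continuation puts the whole cell inside that subspace.

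Thus finitely many relations cover $X$. Let $H$ bound their coefficients over all choices of $n$ and of the pattern. ∎
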